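\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{array}
\usepackage{dsfont}
\usepackage{algorithm,algpseudocode}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Vio}{\mathrm{Vio}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sS}{\mathsf{S}}

\begin{document}

\title{Green Offloading under a Known Schedule:\\ All Minimax Regret Exponents of Learning with Energy Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In stationary fog-assisted IoT systems, bandit learning and energy control can be combined with regret of order $\sqrt T$, up to logarithms. We ask what happens when the workload, the accessible nodes and the energy prices follow a known schedule with finitely many phases, while the unknown node speeds remain stationary. Learning alone and control alone still cost about $\sqrt T$, but together they can cost much more. We determine all possibilities. For every such system, the minimax regret is either at most $T^{1/2+o(1)}$ or, up to a logarithmic factor, one of $T,T^{2/3},T^{4/7},T^{8/15},\dots$, with general exponent $2^k/(2^{k+1}-1)$. Every one of these rates occurs with identical tasks, constant energy prices and a single known change in node accessibility. One scheme attains the optimal exponent in every system. We also give a necessary and sufficient condition for sublinear regret. The classification holds for general finite-context bandits with known linear constraints under a known schedule.
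\end{abstract}

\begin{IEEEkeywords}
Task offloading, energy constraints, learning-aided control, bandits with knapsacks, minimax regret.
\end{IEEEkeywords}

\section{Introduction}

An IoT device that offloads tasks has to learn which fog nodes are fast while keeping every node within its energy budget. Gao, Huang, Shao and Yang \cite{gao} proposed the LAGO scheme for this problem. Their regret bound is a control term plus a learning term, and after tuning its cumulative order is $\sqrt{T\log T}$. Their model lets the accessible nodes and the energy prices vary over time, but their proofs compare with a policy whose decisions are \textit{i.i.d.} This is the right benchmark when the surroundings of the device are stationary.

Many devices instead follow a route or a daily cycle. An unforeseen change can force linear regret \cite{liujiangli}, so the natural case to understand is the one in which the schedule is known. Do the costs of learning and control still add up, and if not, what can the regret be?

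Three difficulties arise. The \textit{first} is that the value of a joule today depends on the speed of nodes that will be useful only later. The device may have to measure such a node while it is plainly a bad choice. The \textit{second} is that the cost of this measurement is itself unknown, because it depends on the future value of the energy that the measurement saves or spends. The \textit{third} is that spent energy cannot be recovered, so the problem is not a repetition of a one-slot game.

\begin{table*}[!t]
\centering
\caption{Regret rates in related models}
\label{tab:related}
\begin{tabular}{|c|c|c|c|}
\hline
 & Variation over time & Restriction & Rates, up to logarithms\\
\hline
\cite{gao,liliuji,agrawal,liulishi} & \textit{i.i.d.} & Long-term constraints & $\sqrt T$\\
\hline
\cite{sleeping} & Arbitrary availability & None & $\sqrt T$\\
\hline
\cite{lyu} & Demand volume only & Budgets & $\sqrt T$ with accurate forecasts\\
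\hline
\cite{bartok} & Repeated finite game & Partial feedback & $0,\ \sqrt T,\ T^{2/3},\ T$\\
\hline
This work & Known phases & Budgets & $T,\ T^{2/3},\ T^{4/7},\ T^{8/15},\dots$, or at most $T^{1/2+o(1)}$\\
\hline
\end{tabular}
\end{table*}

Let
\begin{equation}\label{eq:gamma}
\gamma_k\triangleq\frac{2^k}{2^{k+1}-1},\qquad k=0,1,2,\dots
\end{equation}
Our results are the following.
\begin{itemize}
\item[$\diamond$] \textbf{Classification:} The minimax regret of every system is $\tilde\Theta(T^{\gamma_k})$ for some $k$, or is at most $T^{1/2+o(1)}$ (Theorem~\ref{thm:class}). For instance, no system has regret $T^{3/4}$ or $T^{3/5}$.
\item[$\diamond$] \textbf{Attainment:} Every $\gamma_k$ occurs in a two-phase system in which only the accessibility of nodes changes (Theorem~\ref{thm:attain}). Hence no scheme can keep an additive $\tilde O(\sqrt T)$ guarantee under a known schedule.
\item[$\diamond$] \textbf{Algorithm Design:} A scheme that we call \textit{Schedule-Aware Green Offloading} (SAGO) attains the optimal exponent in every system.
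\item[$\diamond$] \textbf{Learnability:} Sublinear regret is possible exactly when an optimal plan can be chosen without reference to nodes that have not yet been accessible (Theorem~\ref{thm:causal}).
\end{itemize}

Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:model} and~\ref{sec:form} define the problem, Section~\ref{sec:alg} describes the scheme, and Section~\ref{sec:analysis} states the theorems. The proofs are in the appendices.

\section{Related Work}\label{sec:related}

\textbf{Learning-Aided Control in Stationary Systems:}
Li \textit{et al.} \cite{liliuji} combined confidence bounds \cite{auer} with virtual queues \cite{neely}, and Gao \textit{et al.} \cite{gao} brought this design to offloading. Bounds of order $\tilde O(\sqrt T)$ hold for bandits with knapsacks \cite{bwk,agrawal} and with general long-term constraints \cite{liulishi}. Without budgets, the same order holds under arbitrary availability \cite{sleeping}.

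\textbf{Budgets in Changing Environments:}
For adversarial outcomes or arrivals, the known guarantees involve competitive ratios \cite{immorlica,cheung}. Liu \textit{et al.} \cite{liujiangli} obtain sublinear regret when the total non-stationarity is small. Lyu and Cheung \cite{lyu} let a forecast demand volume scale all actions by the same factor, so that one action distribution remains optimal throughout. Feng \textit{et al.} \cite{feng} study non-stationary arrivals with unknown reward laws, and prove a linear lower bound using a request type that appears only late. Our example with $k=0$ has the same mechanism. We know of no earlier classification of the rates between $\sqrt T$ and $T$ for budgeted learning. Table~\ref{tab:related} gives a comparison.

\textbf{Classifications of Regret:}
Finite partial monitoring has exactly four rates \cite{bartok}. For Rustichini's notion of regret, Lattimore \cite{lattimore} constructed a finite game with exponent $4/7$. As in our examples, one decision can there be optimal on several cells of the parameter space. The numbers $\gamma_k$ are familiar from bandits with a limited number of batches \cite{perchet,gaohan} or switches \cite{simchi}, and the proof of Theorem~\ref{thm:attain} uses the same recursion of accuracies. In those models $k$ is set by a limit on adaptivity, whereas our policies are unrestricted.

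\textbf{Proof Techniques:}
Solving a game over a field of formal series and transferring the result to the reals is an idea of Bewley and Kohlberg \cite{bewley}. The recursive types in Lemma~\ref{lem:list} are modeled on Ehrenfeucht--Fra\"iss\'e games \cite{ehrenfeucht}. The step that produces the list of exponents is to rescale the two players by two different reparametrizations of orders of magnitude.

\section{System Model}\label{sec:model}

\subsection{Basic Model}

We use the model of \cite{gao} and add a schedule. The node set is $\mathcal N=\{0,\dots,N\}$, where node $0$ is the device. Time consists of $M$ \textit{phases} of $T$ slots each. Phases whose lengths have rational ratios are obtained by repetition. Each slot $t$ has three stages.

\textbf{Stage 1:} \textit{State Arrival.}
In phase $j$, a state $\omega$ is drawn independently of the past from a known distribution $p_j$ with finite support. The state specifies a set $\mathcal A(\omega)$ of at most $a_{\max}$ tasks, their sizes $L_i$ and computation demands $W_i$, a set $\mathcal N(\omega)\ni0$ of accessible nodes, and the energy prices $\kappa_n$ per cycle and $\eta_n$ per transmitted bit.

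\textbf{Stage 2:} \textit{Assignment.}
The device observes $\omega$ and sends each task $i$ to a node $I_i(t)\in\mathcal N(\omega)$. A \textit{policy} may use the whole history, the value of $T$, and randomization.

\textbf{Stage 3:} \textit{Feedback.}
A task sent to node $n$ reveals a \textit{sample} $(1/F_{i,n},1/R_{i,n})$, namely its time per cycle and its time per bit. All samples are independent of each other and of the states. Those of node $n$ have a common unknown law on $[\xi_{\min},\xi_{\max}]^2$ with mean $\theta_n=(\phi_n,\rho_n)$. For $n=0$ the second coordinate is a dummy. The mean lies in a known closed rectangle $\Theta_n\subset(\xi_{\min},\xi_{\max})^2$, which may be degenerate. We write $\Theta=\prod_n\Theta_n$ and $\Delta=\xi_{\max}-\xi_{\min}$. An \textit{environment} is a choice of sample laws with $\theta\in\Theta$.

\subsection{Optimization Objectives}

\textbf{Task Latency:}
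The latency of task $i$ on node $n$ is
\begin{equation}
D_{i,n}=W_i/F_{i,n}+\mathds 1\{n>0\}L_i/R_{i,n}.
\end{equation}

\textbf{Energy Consumption:}
This assignment costs node $n$ the energy $\kappa_nW_i$. If $n>0$, it also costs the device $\eta_nL_i$. Let $E_n(t)$ be the total energy used by node $n$ in slot $t$. Its average over the horizon should not exceed a budget $b_n$. We put $B_n=Mb_n$.

A \textit{system} consists of all the known data except $T$. The letter $C$ and the asymptotic notation hide constants that depend only on the system and on the integers $k,K,J,q$ used below. The norm $\|\cdot\|$ is the maximum norm.

\section{Problem Formulation}\label{sec:form}

A \textit{class} is a triple $c=(j,\omega,i)$ with $i\in\mathcal A(\omega)$ and $p_c\triangleq p_j(\omega)>0$. A \textit{plan} is a vector $x=(x_{c,n})\geq0$, indexed by classes and their accessible nodes, such that $\sum_nx_{c,n}=p_c$ for every $c$. Let $\mathcal P$ be the polytope of plans.

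To \textit{follow} $x$ is to send each task of class $c$ to node $n$ with probability $x_{c,n}/p_c$. This gives expected total latency $T\,d(\theta)\cdot x$ and expected energy vector $TAx$. Here $d_{c,n}(\theta)=W_i\phi_n+\mathds 1\{n>0\}L_i\rho_n$, and $A$ is a known matrix. We assume that some plan meets the budgets, and set
\begin{equation}\label{eq:lp}
\OPT(\theta)\triangleq\min\{d(\theta)\cdot x:\ x\in\mathcal P,\ Ax\leq B\}.
\end{equation}
Then $T\,\OPT(\theta)$ is the least expected latency of a policy that knows $\theta$ and meets the budgets in expectation. The cumulative regret and the energy violation of a policy are
\begin{align}
\Reg&\triangleq\E\Big[\sum_{t,i}D_{i,I_i(t)}\Big]-T\,\OPT(\theta),\\
\Vio&\triangleq\sum_{n}\E\Big[\Big(\sum_tE_n(t)-TB_n\Big)^+\Big].
\end{align}
We study the \textit{minimax regret}
\begin{equation}
R^*(T)\triangleq\inf_{\text{policies}}\ \sup_{\text{environments}}\max\{\Reg,\Vio\}.
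\end{equation}
Lower bounds on $R^*(T)$ apply in particular to policies that never exceed a budget.

\textbf{Problem Reformulation:}
The two objectives can be merged into the \textit{gap}
\begin{equation}
g(x,\theta)\triangleq d(\theta)\cdot x-\OPT(\theta)+\Lambda\sum_n(Ax-B)_n^+,
\end{equation}
which is Lipschitz on $\mathcal P\times\Theta$. Call a function \textit{piecewise affine} if it is affine on each part of a finite partition of its domain, where the parts are defined by finitely many strict or weak affine inequalities. Continuity is not required.

\begin{lemma}\label{lem:gap}
For a sufficiently large integer $\Lambda$, we have $g(x,\theta)\geq\sum_n(Ax-B)_n^+$ and
\begin{equation}\label{eq:product}
g(x,\theta)=\sum_{i}u_i(x)\,v_i(\theta),
\end{equation}
where the sum is finite and all $u_i$ and $v_i$ are nonnegative, bounded and piecewise affine.
\end{lemma}
\begin{IEEEproof}
Put (\ref{eq:lp}) in standard form and order its bases. For each $\theta$, take the first optimal basis, and let $\lambda(\theta)\geq0$ be its vector of budget multipliers. This function is piecewise affine and bounded. Define the reduced costs
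\[
r_{c,n}=(d+A^\top\lambda)_{c,n}-\min_{n'}(d+A^\top\lambda)_{c,n'}\geq0 .
\]
By strong duality, every plan satisfies
\begin{equation}\label{eq:duality}
d(\theta)\cdot x-\OPT(\theta)=r\cdot x+\lambda\cdot(B-Ax).
\end{equation}
Therefore
\[
g=r\cdot x+\sum_n\lambda_n(B-Ax)_n^++\sum_n(\Lambda-\lambda_n)(Ax-B)_n^+ .
\]
Take $\Lambda\geq1+\sup_\theta\|\lambda(\theta)\|$.
\end{IEEEproof}

Every policy induces a random plan. For a class $c=(j,\omega,i)$ of the current phase, let $x_{c,n}(t)$ be the probability, given the history before slot $t$, that the state is $\omega$ and $I_i(t)=n$. Set it to zero for the other classes. The vector $x(t)$ is a function of that history, and this function does not depend on the environment. Put
\[
X(t)=\frac1T\sum_{s\leq t}x(s),\qquad X=X(MT)\in\mathcal P .
\]
The expected latency is $T\,d(\theta)\cdot\E X$. The difference $\sum_tE_n(t)-T(AX)_n$ is a sum of bounded martingale differences, so its mean is zero and its mean absolute value is $O(\sqrt T)$. With Lemma~\ref{lem:gap} and Jensen's inequality, this gives
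\begin{align}
\max\{\Reg,\Vio\}&\leq T\,\E g(X,\theta)+C\sqrt T,\label{eq:up}\\
T\,\E g(X,\theta)&\leq(1+\Lambda)\max\{\Reg,\Vio\}+C\sqrt T,\label{eq:low}\\
T\,g(\E X,\theta)&\leq(1+\Lambda)\max\{\Reg,\Vio\}.\label{eq:jensen}
\end{align}

\section{Algorithm Design}\label{sec:alg}

SAGO follows a winning strategy in a deterministic game, in which an opponent supplies the estimates.

\subsection{The Planning Game}

A \textit{move} of length $\tau\in[0,1]$ in phase $j$ is a vector $y\geq0$, supported on the classes of phase $j$, with $\sum_ny_{c,n}=\tau p_c$ for each of them. Let $h_n(y)=\sum_cy_{c,n}$ be its use of node $n$.

The game $\Gamma_{K,\infty}(H,G)$ has $K$ rounds per phase, a precision $H>0$ and a tolerance $G\geq0$. In round $\ell=1,\dots,MK$, the \textit{planner} makes a move $y^\ell$ in the current phase, and then \textit{nature} gives a report $z^\ell\in\Theta$. The lengths of the $K$ moves of each phase must add up to one. Let $Y^\ell=y^1+\dots+y^\ell$. At the end, nature names a point $\theta\in\Theta$. Nature wins if $g(Y^{MK},\theta)>G$ and $\theta$ is \textit{consistent} with the reports, meaning that
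\begin{equation}\label{eq:consistent}
H\,h_n(Y^\ell)\,\|z^\ell_n-\theta_n\|^2\leq1\qquad\text{for all }\ell,n.
\end{equation}
Otherwise the planner wins.

The lower bounds use a variant $\Gamma_{K,J}(H,G)$ with $J<\infty$. In it, nature first publishes a list of $J$ points of $\Theta$, with repetitions allowed. All reports and the final point must come from this list. For finite or infinite $J$, define
\[
w_{K,J}(H)\triangleq\inf\{G\geq0:\text{the planner wins }\Gamma_{K,J}(H,G)\},
\]
where winning a game means having a winning strategy.

The game has finitely many turns, so exactly one player wins it. The statement that the planner wins is a first-order formula over the reals. Hence $w_{K,J}$ is semialgebraic, and winning strategies can be chosen semialgebraic, and thus measurable \cite{bcr}.

\subsection{From the Game to Offloading Decisions}

Algorithm~\ref{alg:sago} carries out each move by randomized offloading and uses empirical means as the reports. The constant $C_0$ is fixed in the proof of Lemma~\ref{lem:upper}.

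\begin{algorithm}[!t]
\caption{Schedule-Aware Green Offloading (SAGO)}
\label{alg:sago}
\begin{algorithmic}[1]
\State Given $K$, set $H=T/(C_0MK\log T)$. Fix a winning strategy of the planner in $\Gamma_{K,\infty}(H,w_{K,\infty}(H)+1/T)$.
\For{each phase}
\For{each round $\ell$ of the phase}
\State Obtain the move $y^\ell$ and its length $\tau$.
\State For $\lfloor\tau T\rfloor$ slots, send each task of class $c$ to node $n$ independently with probability $y^\ell_{c,n}/(\tau p_c)$.
\State For each $n$, find a round $\ell'\leq\ell$ with the largest $h_n(y^{\ell'})$. Report as $z_n^\ell$ the mean of its samples from node $n$, projected onto $\Theta_n$. If there are none, report any point of $\Theta_n$.
\EndFor
\State Process the tasks of the remaining slots locally.
\EndFor
\end{algorithmic}
\end{algorithm}

\textit{Remark 1:}
SAGO changes its rule a number of times that does not grow with $T$. Its strategy comes from quantifier elimination, so it establishes achievability and is not meant to be computationally practical. Appendix~\ref{app:attain} gives a simple policy with the optimal exponent for the systems of Theorem~\ref{thm:attain}.

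\section{Theoretical Analysis}\label{sec:analysis}

\subsection{Classification of Regret Rates}

\begin{theorem}\label{thm:class}
Every system satisfies exactly one of the following.
\begin{enumerate}
\item[(i)] There is an integer $k\geq0$ such that, for all large $T$,
\[
C^{-1}T^{\gamma_k}\leq R^*(T)\leq C\,T^{\gamma_k}(\log T)^{1-\gamma_k}.
\]
\item[(ii)] $R^*(T)=O(T^{1/2+\epsilon})$ for every fixed $\epsilon>0$.
\end{enumerate}
SAGO attains each upper bound with a value of $K$ that does not depend on $T$. In case (ii), $R^*(T)=\Omega(\sqrt T)$ unless a single plan is optimal for all $\theta\in\Theta$. For rational data and any given $k$, it is decidable whether (i) holds with this $k$.
\end{theorem}

The proof bounds $R^*(T)$ from above by the game without a list, and from below by the game with a list. It then shows that a list of bounded length costs nature an arbitrarily small power of $H$. Finally, the exponent of either game, if below $1/2$, belongs to a discrete set. The two exponents must therefore agree. See Appendix~\ref{app:class}.

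\textit{Remark 2:}
The proof uses only that $d(\theta)$ is linear in $\theta$ and that $A$ is known. It therefore covers any known linear constraints on the plan, such as fairness constraints or battery limits at the ends of phases. It also covers contextual bandits with knapsacks that have finitely many contexts and known consumption, by taking one node for each context--arm pair.

\subsection{Every Rate Occurs}

For $k\geq1$ we define a two-phase system $\Sigma_k$. Each slot has at most one task, and $L_i=W_i=\kappa_n=\eta_n=1$. Samples lie in $[1/2,11]^2$. Let $p=1/(3k+6)$. The nodes are as follows.
\begin{itemize}
\item[$\diamond$] The \textit{fast} nodes $\sS_1,\sS_2,\sD_1,\dots,\sD_k$ have $\Theta_n=[1,2]^2$ and budget $b_n=p$.
\item[$\diamond$] The \textit{slow} nodes $\sU_0,\dots,\sU_k$ have $\Theta_n=[3,4]^2$ and budget $1$, which cannot be exceeded.
\item[$\diamond$] The device has $\Theta_0=[9,10]\times\{1\}$ and budget $1$.
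\end{itemize}
Table~\ref{tab:sigma} lists the states that contain a task. The other slots are idle. The system $\Sigma_0$ is $\Sigma_1$ with the probe state made idle.

\begin{table}[!t]
\centering
\caption{The states of $\Sigma_k$}
\label{tab:sigma}
\begin{tabular}{|c|c|l|c|}
\hline
Phase & Name & Accessible fog nodes & Prob.\\
\hline
1 & main & $\sS_1,\sS_2$ & $p$\\
1 & reference & $\sU_0$ & $p$\\
1 & probe $i$ & $\sD_i,\sU_i\quad(1\leq i\leq k)$ & $p$ each\\
\hline
2 & & $\sS_1,\sU_1,\dots,\sU_k$ & $3p$\\
2 & & $\sS_2,\sU_0,\dots,\sU_{k-1}$ & $3p$\\
2 & & $\sD_i,\sU_{i-1},\sU_i\quad(2\leq i\leq k)$ & $3p$ each\\
\hline
\end{tabular}
\end{table}

\begin{theorem}\label{thm:attain}
For every $k\geq0$, the system $\Sigma_k$ has $R^*(T)=\tilde\Theta(T^{\gamma_k})$.
\end{theorem}

The main tasks should go to whichever of $\sS_1$ and $\sS_2$ will be missed less in phase 2, and this depends on $\sU_k$. Suppose that the device can afford regret $R$. Trying $\sU_1$ has a constant cost, so its latency can be learned to accuracy $R^{-1/2}$. Trying $\sU_2$ is free if $\sU_2$ is no slower than $\sU_1$, but the device can confirm this only to accuracy $R^{-1/2}$. It can therefore risk $R^{3/2}$ trials, which give accuracy $R^{-3/4}$. After $k$ such steps the accuracy is $R^{-(1-2^{-k})}$, and this must be at most $R/T$. Appendix~\ref{app:attain} gives the proof.

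The limiting rate $\tilde\Theta(\sqrt T)$ occurs in an ordinary two-armed bandit, that is, with one phase, two slow nodes and no binding budget.

\textit{Remark 3:}
If $\theta$ is known, following an optimal plan costs $O(\sqrt T)$ by (\ref{eq:up}). If the budgets are removed, the regret is $\tilde O(\sqrt T)$ \cite{sleeping}. The larger rate of $\Sigma_k$ thus comes entirely from the interaction of learning and control.

\textit{Remark 4:}
Suppose that a policy for $\Sigma_1$ sends on average at most $m\geq1$ tasks to $\sU_1$ in phase 1. The proof shows that its worst-case value of $\max\{\Reg,\Vio\}$ is $\Omega(T/\sqrt m)$. A rule that drops a clearly slower node after $O(\log T)$ trials, as confidence-bound rules are designed to do, therefore pays $\Omega(T/\sqrt{\log T})$, although $O(T^{2/3})$ is achievable.

\subsection{When Regret Is Sublinear}

Let $\mathcal N_j$ be the set of nodes accessible to some class in phases $1,\dots,j$. A map $x:\Theta\to\mathcal P$ is \textit{causal} if, for every $j$, the phase-$j$ part of $x(\theta)$ depends only on $(\theta_n)_{n\in\mathcal N_j}$.

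\begin{theorem}\label{thm:causal}
If some causal map assigns to every $\theta$ an optimal solution of (\ref{eq:lp}), then $R^*(T)=O(T^{2/3})$. Otherwise $R^*(T)=\Theta(T)$.
\end{theorem}

In particular, $R^*(T)=O(T^{2/3})$ whenever every node can be tried in the first phase. The proof is in Appendix~\ref{app:causal}.

\section{Conclusion}

Under a known schedule, the minimax regret exponents of nontrivial energy-constrained offloading systems are exactly $1,2/3,4/7,8/15,\dots$ and their limit $1/2$. One known change in accessibility suffices to produce all of them. We have not shown that case (ii) of Theorem~\ref{thm:class} always gives $\sqrt T$ up to logarithms, and we have no efficient method for computing the exponent of a given system. Both questions remain open, as does the case of unknown energy consumption.

\appendices

\section{Proof of Theorem \ref{thm:class}}\label{app:class}

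We use three standard facts.
\begin{itemize}
\item[(F1)] A first-order sentence of ordered fields with real coefficients holds in $\mathbb R$ if and only if it holds in any given real closed extension of $\mathbb R$. Sentences with rational coefficients are decidable (Tarski--Seidenberg, see \cite{bcr}).
\item[(F2)] A bounded nonnegative semialgebraic function of $H$ either vanishes for all large $H$, or is asymptotic to a positive multiple of $H^{-\beta}$ for some rational $\beta\geq0$ \cite{bcr}.
\item[(F3)] Let $\mathbb F$ be the field of Hahn series $f=\sum_{e\in\mathbb R}f_e\zeta^e$ with real coefficients and well-ordered support. For $f\neq0$, let $\val f$ be the least exponent in the support, and let the sign of $f$ be that of the corresponding coefficient. Then $\mathbb F$ is real closed \cite{alling}.
\end{itemize}
Let $\beta(K,J)$ be the exponent of $w_{K,J}$ given by (F2), with $\beta(K,J)=\infty$ if $w_{K,J}$ eventually vanishes. Put $\alpha_k=1-\gamma_k$, so that $0=\alpha_0<\alpha_1<\cdots$ and $\alpha_k\to1/2$.

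The \textit{two-point environment} with mean $\theta$ is the one in which the coordinates of each sample are independent and take values in $\{\xi_{\min},\xi_{\max}\}$. We write $P_\theta$ for the law of the history in it. Each $\Theta_n$ is a compact subset of the open square. Hence the relative entropy between two such sample laws, with means $z_n,\theta_n\in\Theta_n$, is at most $C\|z_n-\theta_n\|^2$.

\subsection{Upper Bound from the Game}

\begin{lemma}\label{lem:upper}
For every $K$, SAGO satisfies
\[
\max\{\Reg,\Vio\}\leq T\,w_{K,\infty}\Big(\frac{T}{C_0MK\log T}\Big)+C\sqrt T
\]
in every environment.
\end{lemma}
\begin{IEEEproof}
Condition on the history before a round with move $y$. Fix a node $n$, let $m=Th_n(y)$, and let $\bar\theta_n$ be the estimate formed from this round. We claim that, for a large constant $C_0$,
\begin{equation}\label{eq:round}
m\|\bar\theta_n-\theta_n\|^2\leq C_0\log T
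\end{equation}
with probability $1-O(1/T)$.

If $m\Delta^2\leq C_0\log T$, this always holds. Otherwise, the number of samples from node $n$ is a sum of independent variables in $[0,a_{\max}]$, with mean at least $m-a_{\max}$. By the Chernoff bound it is at least $m/2$ with probability $1-O(1/T)$. The assignments in the round do not depend on its samples. Given at least $m/2$ samples, Hoeffding's inequality therefore bounds the probability that (\ref{eq:round}) fails by $4T^{-C_0/\Delta^2}$. This proves the claim.

The round $\ell'$ used for the report $z^\ell_n$ has $h_n(y^{\ell'})\geq h_n(Y^\ell)/(MK)$. So the true $\theta$ satisfies (\ref{eq:consistent}) with probability $1-O(1/T)$. In that event $g(Y^{MK},\theta)\leq w_{K,\infty}(H)+1/T$. Rounding affects fewer than $K$ slots per phase, so $\|X-Y^{MK}\|=O(1/T)$. Since $g$ is bounded and Lipschitz, (\ref{eq:up}) completes the proof.
\end{IEEEproof}

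\subsection{Lower Bound from the Game with a List}

Nature chooses its parameter after seeing the moves, whereas an environment is fixed in advance. With a list of bounded length, this difference costs only a constant factor.

\begin{lemma}\label{lem:lower}
Let $J<\infty$ and $K=(N+1)J^2+1$. Then
\[
R^*(T)\geq C^{-1}T\,w_{K,J}(T)-C\sqrt T.
\]
\end{lemma}
\begin{IEEEproof}
We may assume that $G\triangleq w_{K,J}(T)/2$ is positive. Fix a winning strategy of nature in $\Gamma_{K,J}(T,G)$, with list $\mathcal L$, and fix any policy.

We turn each history with two-point samples into a play of the game. Recall that $X(t)$ is determined before slot $t$. Close a round at slot $t$ if $t$ ends a phase, or if one of the nondecreasing quantities
\[
T\,h_n(X(t))\,\|z_n-z'_n\|^2,\qquad n\in\mathcal N,\quad z,z'\in\mathcal L,
\]
exceeds $1$ for the first time. The move of that round is the increment of $X(\cdot)$ since the previous closing. Each phase has at most $K$ closings, and we add zero moves at its end to obtain exactly $K$.

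Let $z(t)$ be nature's latest report after any closing at slot $t$. Before the first report, let it be a fixed element of $\mathcal L$. Then $z(t)$ is determined before slot $t$. Let $\hat\theta\in\mathcal L$ be nature's final point. On every history, $g(X,\hat\theta)>G$.

For all $t$ and $n$ we have
\[
T\,h_n(X(t))\,\|z_n(t)-\hat\theta_n\|^2\leq1 .
\]
Indeed, the inequality holds at the latest closing by (\ref{eq:consistent}), or at time $0$ if there has been none, and a later failure would have closed a round. The report $z(t)$ is constant on each of at most $MK+1$ intervals of slots. Applying the inequality at the last slot of each interval gives
\begin{equation}\label{eq:info}
\sum_{t,n}h_n(x(t))\|z_n(t)-\hat\theta_n\|^2\leq C_1,
\end{equation}
where $C_1=(N+1)(MK+1)$.

Let $Q$ be the law of the history when the samples of slot $t$ have two-point laws with mean $z(t)$. For some $\theta\in\mathcal L$, the event $\mathcal E=\{\hat\theta=\theta\}$ has $Q(\mathcal E)\geq1/J$. Define a law $Q'$ that uses the mean $z(t)$ as long as
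\[
\sum_{s\leq t}\sum_nh_n(x(s))\|z_n(s)-\theta_n\|^2\leq C_1,
\]
and uses the mean $\theta$ afterwards. By (\ref{eq:info}), $Q'$ and $Q$ agree on every history in $\mathcal E$. Thus $Q'(\mathcal E)\geq1/J$.

The conditional mean number of samples from node $n$ in slot $t$ is $h_n(x(t))$. The chain rule therefore gives $\mathrm{KL}(Q'\|P_\theta)\leq CC_1$. By data processing,
\[
\mathrm{KL}(Q'\|P_\theta)\geq Q'(\mathcal E)\log\frac1{P_\theta(\mathcal E)}-\log2 .
\]
Hence $P_\theta(\mathcal E)\geq e^{-J(CC_1+\log2)}$. Since $g\geq0$, we have $\E g(X,\theta)\geq G\,P_\theta(\mathcal E)$ under $P_\theta$. Now apply (\ref{eq:low}).
\end{IEEEproof}

\subsection{Short Lists Suffice}

\begin{lemma}\label{lem:list}
Let $q\geq1$ be an integer and $K=(N+1)(q+1)+1$. There is a finite $J$ such that, for every $K'$ and all large $H$,
\[
w_{K',J}(H)\geq\tfrac12H^{-1/q}\,w_{K,\infty}(H^{1+1/q})-C/H.
\]
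\end{lemma}
\begin{IEEEproof}
Let $S=H^{1/q}$. We may assume that $G\triangleq w_{K,\infty}(SH)/2$ is positive. Fix a winning strategy of nature in $\Gamma_{K,\infty}(SH,G)$.

\textit{Labels.}
The label of a number $s\geq0$ is the least integer $e\geq0$ with $H\Delta^2s\leq S^e$. For large $H$, the values of all $h_n$ and $u_i$ have labels in $\{0,\dots,q+1\}$. Two numbers with the same positive label are within a factor $S$ of each other. A number with label $0$ is at most $1/(H\Delta^2)$.

\textit{Types.}
Consider legal sequences of moves in the game with $K$ rounds per phase. The type of a complete sequence is the list of the labels of all $h_n(Y^\ell)$ and all $u_i(Y^{MK})$. The type of a shorter sequence is the set of the types of its legal extensions by one move. By backward induction on the length, the number of types is bounded independently of $H$.

\textit{Shadows.}
We assign to each sequence a \textit{shadow}, which is a legal sequence of the same length and type. The empty sequence is its own shadow. Suppose that a sequence with a shadow is extended by one move. The type of the extension belongs to their common type, so the shadow also has an extension of that type. Choose one by a fixed rule that depends only on the shadow and the required type.

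The shadow of a sequence is thus determined by the types of its prefixes, and the number of shadows is bounded independently of $H$. Let $\mathcal L$ consist of all reports and final points that nature's fixed strategy produces on shadows. Then $|\mathcal L|\leq J$ for some $J$ independent of $H$.

\textit{Strategy.}
In the game with $K'$ rounds per phase, nature publishes $\mathcal L$ and merges the planner's moves into blocks. Let $Y$ denote the running sum of these moves. A block ends with each move that changes the label of some $h_n(Y)$, and with the last move of each phase. Labels never decrease, so a phase has at most $K$ blocks. After zero blocks are added at the end of each phase, the block sums form a legal sequence with $K$ rounds per phase.

After each move, nature gives the report of its fixed strategy on the shadow of the blocks completed so far. If there are none, it reports any element of $\mathcal L$. At the end it names the point $\theta$ that the fixed strategy names on the complete shadow.

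\textit{Verification.}
Consider a report $z$ given when the running sum is $Y$, and let $\tilde Y$ be the sum of the current shadow. The label of $h_n(Y)$ has not changed since the last completed block. The complete block sequence and its shadow have the same type, so $h_n(Y)$ and $h_n(\tilde Y)$ have the same label. If it is $0$, then $Hh_n(Y)\|z_n-\theta_n\|^2\leq Hh_n(Y)\Delta^2\leq1$. Otherwise
\[
Hh_n(Y)\|z_n-\theta_n\|^2\leq SHh_n(\tilde Y)\|z_n-\theta_n\|^2\leq1 .
\]
So $\theta$ is consistent at precision $H$.

For the final sums, $u_i(\tilde Y)\leq Su_i(Y)+1/(H\Delta^2)$ for every $i$. By (\ref{eq:product}),
\[
G<g(\tilde Y,\theta)\leq S\,g(Y,\theta)+C/H .
\]
Thus nature forces a gap larger than $G/S-C/H$.
\end{IEEEproof}

\subsection{The Exponents of the Game}

\begin{lemma}\label{lem:hahn}
Let $J$ be finite or infinite. If $\beta(K,J)<1/2$, then $\beta(K,J)=\alpha_k$ for some integer $k\geq0$.
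\end{lemma}
\begin{IEEEproof}
Write $\beta=\beta(K,J)$ and $\Gamma=\Gamma_{K,J}$. The function
\[
s(a)=\log_2\frac{1-a}{1-2a}
\]
is increasing on $[0,1/2)$ and satisfies $s(\alpha_k)=k$. Suppose that $s(\beta)\in(k,k+1)$. Choose rationals $a<\beta<a'$ with $s(a),s(a')\in(k,k+1)$, and a rational $\epsilon>0$ with $a'-\epsilon>(1+\epsilon)\beta$.

For all small real $\zeta>0$, the planner wins the first of the games
\begin{equation}\label{eq:twogames}
\Gamma(\zeta^{-1},\zeta^a),\qquad\Gamma(\zeta^{-1-\epsilon},\zeta^{a'-\epsilon})
\end{equation}
and loses the second. Rational powers are first-order definable. By (F1) and (F3), the same is true when the games are played over $\mathbb F$ and $\zeta$ is the formal variable, which is a positive infinitesimal. Lemma~\ref{lem:gap} also transfers to $\mathbb F$. We obtain a contradiction by turning a winning strategy for the first game into one for the second.

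\textit{Two maps of exponents.}
Choose an increasing bijection $\psi$ of $\mathbb R$ such that
\[
\psi(0)=0,\quad\psi(x+1)=\psi(x)+1,\quad\psi(s(a))=s(a').
\]
This is possible because $s(a)$ and $s(a')$ lie strictly between the same two consecutive integers. Let $r=1-a$ and $r'=1-a'$. Define an increasing bijection $\mu$ of $\mathbb R$ by
\begin{align*}
\mu\big(r(1-2^{-x})\big)&=r'(1-2^{-\psi(x)}),&&x\in\mathbb R,\\
\mu(e)&=r'+e-r,&&e\geq r.
\end{align*}
Taking $x=0$ and $x=s(a)$ gives $\mu(0)=0$ and $\mu(a)=a'$. For $e<r$, the map $e\mapsto2e-r$ corresponds to $x\mapsto x-1$. It follows that
\[
\mu(2e-r)=2\mu(e)-r',
\]
and this identity also holds for $e\geq r$.

Put $\sigma(e)=a'-\mu(a-e)$. This is an increasing bijection with $\sigma(0)=0$ and $\sigma(1-2e)=1-2\mu(e)$. Consequently, for all real $e_1$ and $e_2$,
\begin{align}
e_1+e_2\geq a&\iff\sigma(e_1)+\mu(e_2)\geq a',\label{eq:payoff}\\
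e_1+2e_2>1&\iff\sigma(e_1)+2\mu(e_2)>1.\label{eq:precision}
\end{align}

\textit{Two maps of the field.}
Define $\sigma_*(\sum f_e\zeta^e)=\sum f_e\zeta^{\sigma(e)}$, and define $\mu_*$ likewise. Each is an $\mathbb R$-linear, order-preserving bijection of $\mathbb F$ that fixes $\mathbb R$. Applied coordinatewise, each preserves every set defined by affine equations and inequalities with real coefficients. Each also commutes with every piecewise affine function with real coefficients. In particular, both maps preserve $\Theta$ and the legal sequences of moves, and commute with $h_n$, $u_i$, $v_i$ and $\|\cdot\|$. Moreover, $\val\sigma_*f=\sigma(\val f)$ and $\val\mu_*f=\mu(\val f)$.

\textit{The new strategy.}
In the second game, the planner applies $\mu_*^{-1}$ to nature's reports, and to its list if there is one. It passes the results to its winning strategy for the first game. When that strategy returns a move $y$, the planner plays $\sigma_*y$.

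Suppose that nature finally names a consistent point $\mu_*\theta$. We claim that $\theta$ is consistent in the simulated first game. Fix $\ell$ and $n$, and let $h=h_n(Y^\ell)$ and $f=\|z_n^\ell-\theta_n\|$ in that game. We may assume that both are nonzero. Consistency in the second game says that $\zeta^{-1-\epsilon}(\sigma_*h)(\mu_*f)^2\leq1$, so
\[
\sigma(\val h)+2\mu(\val f)\geq1+\epsilon .
\]
By (\ref{eq:precision}), $\val h+2\val f>1$. Hence $\zeta^{-1}hf^2\leq1$, which proves the claim.

It follows that $g(Y,\theta)\leq\zeta^a$, where $Y=Y^{MK}$. All terms in (\ref{eq:product}) are nonnegative, so each nonzero term has $\val u_i(Y)+\val v_i(\theta)\geq a$. By (\ref{eq:payoff}), each nonzero term of
\[
g(\sigma_*Y,\mu_*\theta)=\sum_i\sigma_*\big(u_i(Y)\big)\,\mu_*\big(v_i(\theta)\big)
\]
has valuation at least $a'$. This finite sum is therefore smaller than $\zeta^{a'-\epsilon}$. So the planner wins the second game in (\ref{eq:twogames}), a contradiction.
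\end{IEEEproof}

\subsection{Completion of the Proof}

Fix $k\geq0$, and let $q=2^{k+4}$ and $K_k=(N+1)(q+1)+1$. There are two cases.

\textit{Case A:} $\beta(K_k,\infty)>\alpha_k$.
Lemma~\ref{lem:hahn} gives $\beta(K_k,\infty)\geq\alpha_{k+1}$. By Lemma~\ref{lem:upper}, SAGO with $K=K_k$ achieves
\begin{equation}\label{eq:caseA}
O\big(T^{\gamma_{k+1}}(\log T)^{1-\gamma_{k+1}}\big).
\end{equation}

\textit{Case B:} $\beta(K_k,\infty)\leq\alpha_k$.
Take $J$ from Lemma~\ref{lem:list} and let $K'=(N+1)J^2+1$. Since
\[
\alpha_{k+1}-\alpha_k=\frac{2^k}{(2^{k+1}-1)(2^{k+2}-1)}>2^{-k-3}=\frac2q,
\]
that lemma gives
\[
\beta(K',J)\leq\alpha_k+(1+\alpha_k)/q<\alpha_{k+1}.
\]
Lemma~\ref{lem:hahn} improves this to $\beta(K',J)\leq\alpha_k$. Since $\gamma_k>1/2$, Lemma~\ref{lem:lower} yields $R^*(T)=\Omega(T^{\gamma_k})$.

If Case B holds for some $k$, take the least such $k$. The upper bound in (i) is then (\ref{eq:caseA}) for $k-1$, or the trivial bound $O(T)$ if $k=0$. If Case A holds for every $k$, then (ii) follows from $\gamma_k\to1/2$. The two alternatives are clearly exclusive.

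Case B says that there is a $\delta>0$ such that nature wins $\Gamma_{K_k,\infty}(H,\delta H^{-\alpha_k})$ for all large $H$. This is a first-order sentence. For rational data it is decidable by (F1), and testing the indices $0,\dots,k$ decides whether (i) holds with $k$.

It remains to prove the $\Omega(\sqrt T)$ bound. If $\OPT$ is affine on $\Theta$, then a plan that is optimal at a relative interior point is optimal everywhere. Otherwise the concave piecewise affine function $\OPT$ has a kink inside some segment of $\Theta$. So there are $\theta^0$, a direction $e$ and a constant $\delta>0$ such that, for small $s>0$, the points $\theta^\pm=\theta^0\pm se$ lie in $\Theta$ and
\[
\OPT(\theta^+)+\OPT(\theta^-)\leq2\,\OPT(\theta^0)-\delta s.
\]
Let $x^\pm$ be the mean of $X$ under $P_{\theta^\pm}$. Since $g(x^\pm,\theta^0)\geq0$,
\[
g(x^+,\theta^+)+g(x^-,\theta^-)\geq s\big(\delta+d(e)\cdot(x^+-x^-)\big).
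\]
Pinsker's inequality gives $\|x^+-x^-\|\leq Cs\sqrt T$. Taking $s$ to be a small constant times $T^{-1/2}$ and using (\ref{eq:jensen}) completes the proof.

\section{Proof of Theorem \ref{thm:attain}}\label{app:attain}

\subsection{Prices}

Let $k\geq1$, and let $m_i\in[6,8]$ be the mean latency of $\sU_i$. Define the \textit{prices}
\begin{gather*}
\pi(\sS_1)=\min_{1\leq i\leq k}m_i,\qquad\pi(\sS_2)=\min_{0\leq i\leq k-1}m_i,\\
\pi(\sD_i)=\min\{m_{i-1},m_i\}\qquad(2\leq i\leq k).
\end{gather*}
The price of every other node is its mean latency. Let $\lambda_n\in[0,6]$ be the price of node $n$ minus its mean latency.

Consider the following plan. In phase 1, it sends reference tasks to $\sU_0$, tasks of probe $i$ to $\sD_i$, and main tasks to the cheaper of $\sS_1$ and $\sS_2$. In phase 2, each class uses up the remaining budget of its fast node, and sends its other tasks to its best slow node. This is possible because $p\leq B_n=2p\leq3p$ for every fast node.

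The plan is feasible, uses only nodes of least price in each class, and exhausts every budget with $\lambda_n>0$. By complementary slackness, the plan and $\lambda$ are optimal, so (\ref{eq:duality}) holds with this $\lambda$. We call the reduced cost of an assignment its \textit{excess}. It is the price of the chosen node minus the least accessible price. In phase 1, the excesses are as follows.
\begin{itemize}
\item[$\diamond$] A probe sent to $\sU_1$ has excess in $[2,6]$.
\item[$\diamond$] For $i\geq2$, a probe sent to $\sU_i$ has excess $(m_i-m_{i-1})^+$.
\item[$\diamond$] A main task sent to $\sS_1$ has excess
\[
(\pi(\sS_1)-\pi(\sS_2))^+=\big(\min_{i\geq1}m_i-m_0\big)^+ .
\]
\item[$\diamond$] A main task sent to $\sS_2$ has excess
\[
(\pi(\sS_2)-\pi(\sS_1))^+\leq(m_0-m_k)^+ .
\]
\item[$\diamond$] Local processing has excess at least $1$. All other assignments have excess $0$.
\end{itemize}

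\subsection{Lower Bound}

Suppose that a policy has $\max\{\Reg,\Vio\}\leq R$ in every environment, where $R\geq1$. By (\ref{eq:duality}), its expected total excess is at most $\Reg+6\,\Vio\leq7R$. Put $\epsilon=1/(8k)$ and
\[
\delta_i=\Big(\frac{\epsilon^3}{7R}\Big)^{1-2^{-i}},\qquad n_i=\frac{7R}{\epsilon\,\delta_{i-1}} .
\]
Then $\delta_0=1$, $1/2\geq\delta_1\geq\dots\geq\delta_k$, and $n_i\delta_i^2=\epsilon^2$.

We use two-point environments. In the base environment $P_0$, every $\theta_n$ is the center of $\Theta_n$, so all $m_i=7$. We change $m_i$ by shifting the first coordinate of the mean of $\sU_i$. Draw the samples of each node in advance as an \textit{i.i.d.} sequence. A shift by $\delta\leq1/2$ has relative entropy at most $\delta^2$ per sample. By Pinsker's inequality, a shift of $m_i$ by at most $\delta_i$ changes the law of the first $\lfloor n_i\rfloor$ samples of $\sU_i$ by at most $\epsilon$ in total variation.

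Let $N_i$ be the number of tasks sent to $\sU_i$ in phase 1. A phase-1 event contained in $\{N_i\leq n_i\}$ depends on the samples of $\sU_i$ only through the first $\lfloor n_i\rfloor$ of them.

Markov's inequality gives $P_0(N_1>n_1)\leq\epsilon$. For $i\geq2$, consider the environment in which $m_{i-1}$ alone is lowered by $\delta_{i-1}$. There each probe sent to $\sU_i$ has excess $\delta_{i-1}$, so $N_i>n_i$ has probability at most $\epsilon$. Returning to $P_0$ gives
\[
P_0(N_{i-1}\leq n_{i-1},\ N_i>n_i)\leq2\epsilon .
\]
By considering the first index $i$ with $N_i>n_i$, we obtain
\[
P_0(N_i\leq n_i\text{ for all }1\leq i\leq k)\geq1-2k\epsilon .
\]

Let $\mathcal G_+$ be the event that $N_i\leq n_i$ for all $1\leq i\leq k$ and that at least $pT/4$ main tasks are not sent to $\sS_2$. Define $\mathcal G_-$ in the same way with $\sS_1$. There are at least $pT/2$ main tasks with probability $1-o(1)$, so
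\[
P_0(\mathcal G_+)+P_0(\mathcal G_-)\geq1-2k\epsilon-o(1).
\]

Let $P_\pm$ be the environments with
\[
m_0=7,\quad m_1=\dots=m_{k-1}=7+\delta_k,\quad m_k=7\pm\delta_k .
\]
Each $m_i$ with $i\geq1$ is shifted by $\delta_k\leq\delta_i$. Hence
\[
P_+(\mathcal G_+)+P_-(\mathcal G_-)\geq1-4k\epsilon-o(1)=\tfrac12-o(1).
\]
Under $P_\pm$ we have $\pi(\sS_1)-\pi(\sS_2)=\pm\delta_k$, so the total excess on $\mathcal G_\pm$ is at least $\delta_kpT/4$. Adding the two expected excesses gives
\[
14R\geq\big(\tfrac12-o(1)\big)\,\delta_k\,pT/4 .
\]
Thus $R^{2-2^{-k}}=\Omega(T)$, that is, $R=\Omega(T^{\gamma_k})$.

For Remark 4, take $k=1$ and use $n_1=m/\epsilon$ and $\delta_1=\epsilon/\sqrt{n_1}$ in the same argument.

\subsection{Upper Bound}

Now put $R=T^{\gamma_k}$ and $\delta_i=R^{-(1-2^{-i})}$. Then $\delta_{i-1}/\delta_i^2=R$ and $T\delta_k=R$.

\textit{Phase 1.}
By default, send reference tasks to $\sU_0$, tasks of probe $i$ to $\sD_i$, and main tasks to $\sS_1$. Run tests $1,\dots,k$ in order, for as long as the phase lasts.

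During test $i$, send the tasks of probe $i$ to $\sU_i$, and pair their latencies with fresh latencies of $\sU_0$. Let $\hat m_s$ be the mean difference over the first $s$ pairs, and let $\varrho_s=C_2\sqrt{(\log T)/s}$. The test stops at the first $s$ with $|\hat m_s|>\varrho_s$ or $\varrho_s\leq\delta_i/2$. It \textit{fails} if $\hat m_s<-\varrho_s$ and \textit{passes} otherwise. After a failure, run no further tests and keep the defaults. If all $k$ tests pass, send all later main tasks to $\sS_2$.

For a large constant $C_2$, Hoeffding's inequality shows that $|\hat m_s-(m_i-m_0)|\leq\varrho_s$ for all tests and all $s\leq T$, with probability $1-O(1/T)$. The complementary event contributes $O(1)$ to the expected excess. On the good event, a failure implies $m_i<m_0$, and a pass implies $m_i\geq m_0-\delta_i$. Moreover, test $i$ uses at most
\[
s_i=O\big(\log T/\max\{\delta_i,|m_i-m_0|\}^2\big)
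\]
pairs. Collecting $s_i$ pairs takes at most $2s_i/p$ slots on average.

Test $i\geq2$ runs only after test $i-1$ has passed. So the excess in each slot of test $i$ is at most $|m_i-m_0|+6\delta_{i-1}$, and this bound also holds for $i=1$. The expected excess during the test is therefore
\[
O\big((1/\delta_i+\delta_{i-1}/\delta_i^2)\log T\big)=O(R\log T).
\]
After a failure, the excess is zero. After $k$ passes, it is at most $\delta_k$ per slot, and thus at most $R$ in total.

\textit{Phase 2.}
Send each task to its fast node whenever this does not exceed the budget of that node. Otherwise choose among its slow nodes by UCB1 \cite{auer}, with a separate copy for each class. The fast node has excess zero. The expected excess of the other choices is the usual bandit regret, $O(\sqrt{T\log T})$.

Except with exponentially small probability, each class of phase 1 has fewer than $2pT$ tasks and each class of phase 2 has more. Hence $\Vio=O(1)$, and the expected unused budget of every node with $\lambda_n>0$ is $O(1)$. By (\ref{eq:duality}), $\Reg=O(T^{\gamma_k}\log T)$.

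\subsection{The System $\Sigma_0$}

The prices of $\Sigma_1$ remain optimal for $\Sigma_0$. Every optimal plan therefore sends the main tasks to $\sS_1$ if $m_1<m_0$, and to $\sS_2$ if $m_1>m_0$. Since $\sU_1$ is not accessible in phase 1, no optimal map is causal. Theorem~\ref{thm:causal} gives $R^*(T)=\Theta(T)$.

\section{Proof of Theorem \ref{thm:causal}}\label{app:causal}

Suppose that $x(\cdot)$ is causal and optimal. In the first $\lceil T^{2/3}\rceil$ slots of phase $j$, send each task to a uniformly random accessible node. For each node in $\mathcal N_j\setminus\mathcal N_{j-1}$, where $\mathcal N_0=\emptyset$, round its empirical mean to the nearest point $\hat\theta_n$ of a finite $T^{-1/3}$-net of $\Theta_n$. This estimate is never revised. For the rest of the phase, follow the phase-$j$ part of $x(\hat\theta)$, which is already determined by causality.

For the analysis, put $\hat\theta_n=\theta_n$ for nodes that are never accessible. Every other node yields $\Omega(T^{2/3})$ samples with probability $1-O(1/T)$, so $\E\|\hat\theta-\theta\|=O(T^{-1/3})$. Also $\|X-x(\hat\theta)\|=O(T^{-1/3})$ and $g(x(\hat\theta),\hat\theta)=0$. Since $g$ is Lipschitz, $\E g(X,\theta)=O(T^{-1/3})$. By (\ref{eq:up}), $R^*(T)=O(T^{2/3})$.

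Conversely, suppose that $R^*(T)$ is not $\Theta(T)$. By Theorem~\ref{thm:class}, there are policies whose worst-case value of $\max\{\Reg,\Vio\}$ is $o(T)$. Let $x_T(\theta)$ be the mean of $X$ under $P_\theta$ for these policies. The law of the history through phase $j$ depends only on $(\theta_n)_{n\in\mathcal N_j}$, so each map $x_T$ is causal. By (\ref{eq:jensen}), $g(x_T(\theta),\theta)\to0$ for every $\theta$.

The space $\mathcal P^\Theta$ is compact in the product topology, and the causal maps form a closed subset. The sequence $(x_T)$ thus has a causal cluster point $x$, and $g(x(\theta),\theta)=0$ for every $\theta$. By Lemma~\ref{lem:gap}, $x(\theta)$ meets the budgets, and it is therefore optimal.

\end{document}
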